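\documentclass[11pt]{amsart}
\usepackage[hmargin=0.9in,height=8.6in]{geometry}
\usepackage{amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemm}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assum}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\ep}{\varepsilon}
\newcommand{\vp}{\varphi}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H}
\newcommand{\cC}{\mathcal C}
\newcommand{\cX}{\mathcal X}

\title[A ruin constraint at all times]{Maximizing Utility of Consumption When the Probability of Lifetime Ruin Is Constrained at All Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
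We maximize utility of lifetime consumption when the conditional probability of lifetime ruin must stay below a function of current wealth at every time. The market is Black--Scholes and the hazard rate is constant. The utility is smooth and satisfies Inada, sign and growth conditions. The tolerance is any $C^4$ function that falls from one to zero with negative derivative. We prove that there is a unique optimal strategy under commitment. It is a feedback of wealth and of a penalty for ruin, and this penalty is the running maximum of a continuous index of wealth. We characterize the index by a free-boundary problem and find it in closed form under an additional monotonicity condition.
\end{abstract}

\maketitle

\section{Introduction}

The probability of lifetime ruin is the probability that an individual exhausts her wealth before she dies; see \cite{Young}. \cite{BY} maximize expected utility of consumption subject to the requirement that this probability not exceed a tolerance $\vp(x)$, in which $x$ is initial wealth. They replace the constraint by a constant penalty for bankruptcy, which leads to the problem solved by \cite{KLSS}. Their constraint is checked only once. After the market has moved, the individual may face a ruin probability above her tolerance at her new wealth. Solving the problem afresh at each date is no remedy, because the ruin probabilities then refer to plans that are not followed.

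In this paper, we require the ruin probability of the plan actually followed to be at most $\vp(X_t)$ at \emph{every} time $t$, in which $X_t$ is wealth. We keep the market and the constant hazard rate of \cite{BY}. Our conditions on utility and tolerance are in Assumption~\ref{as}; they involve no homogeneity, and no convexity or concavity of $\vp$. Theorem~\ref{main} shows that the continuum of constraints is summarized by one continuous function $\ell$ of wealth, which does not depend on initial wealth. The optimal strategy exists, is unique, uses no randomization, and is a feedback of $X_t$ and of the penalty
\[
\La_t=\max_{0\le s\le t}\ell(X_s).
\]
The strategy of \cite{BY} respects the tolerance at all times if and only if initial wealth maximizes $\ell$. Theorem~\ref{explicit} gives the whole solution in closed form under a monotonicity condition, in which case the penalty rises only at new lows of wealth. In general it can also rise at new highs (Remark~\ref{highs}). Throughout, the individual commits to her plan at time zero; we do not study equilibria between successive selves.

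For Value-at-Risk, the step from one constraint \citep{BS} to constraints at all times was taken by \cite{CHI}. They evaluate risk with the current portfolio held fixed, which restricts only the current control. Our constraint involves the entire future strategy. For dividends, \cite{HJM} impose a constraint on the time of ruin at the initial surplus, and \cite{CL} find an equilibrium when a moment constraint is imposed at every surplus. Dynamic programming principles and viscosity characterizations for control under target, expectation or state constraints are given by \cite{BEI}, \cite{CYZ} and \cite{BDE}. We instead prove enough smoothness to construct the optimal strategy.

Nondecreasing multipliers for forward-looking constraints come from contract theory; see \cite{HH}, \cite{MM} and, in continuous time, \cite{MZ}. Their representation as running maxima is in the spirit of \cite{BK}. The closest result for consumption and investment that we know is that of \cite{HJK}, who keep continuation utility above a time-dependent floor. Their feasible set is convex, and duality gives an obstacle problem for a linear operator. In our problem, both the ruin time and the bound $\vp(X_t)$ are controlled, and we do not have such a reduction. Our main tool is a change of clock: running the same path of wealth more slowly lowers all conditional ruin probabilities at once. A second change of clock perturbs wealth and the ruin probability together without violating the constraint. Time changes have been used to estimate derivatives of value functions by \cite{Kr}.

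Section 2.1 states the problem, and Section 2.2 shows that a solution of a certain free-boundary problem yields the unique optimal strategy. Sections 3.1--3.3 prove that the value function solves this free-boundary problem, which gives Theorem~\ref{main}. Section 3.4 contains the explicit solution.

\section{Maximizing Utility of Consumption Subject to a Ruin Constraint at All Times}

We first describe the model and record some bounds. We then prove a verification lemma in which the Lagrange multiplier is a nondecreasing process. The letter $C$ denotes a finite constant that may change from line to line.

\subsection{Statement of the Problem}

The riskless asset earns interest $r>0$. The risky asset is a geometric Brownian motion with drift $\mu>r$ and volatility $\sigma>0$. Put $\theta=(\mu-r)/\sigma$ and $\gamma=\theta^2/2$.

A \emph{strategy} consists of a filtered probability space satisfying the usual conditions, a Brownian motion $Z$ on it, and progressively measurable processes $c\ge0$ and $\pi$ with $\int_0^t(c_s+\pi_s^2)\,ds<\infty$ for all $t$. Here $c$ is the rate of consumption and $\pi$ is the amount in the risky asset. With $a=\sigma\pi$, wealth follows
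\begin{equation}\label{wealth}
dX_t=b_t\,dt+a_t\,dZ_t,\qquad b_t=rX_t+\theta a_t-c_t,\qquad X_0=x>0,
\end{equation}
and is stopped at the time of ruin $\tau=\inf\{t:X_t=0\}$. Letting the space vary allows randomization. The optimal strategy will be adapted to $Z$, so it is also optimal on any fixed space. We say that the individual \emph{rests} when $a=0$ and $c=rX$, so that her wealth is constant.

The time of death $\tau_d$ is exponential with rate $\beta>0$ and is independent of $\mathcal F_\infty$. For an individual alive at time $t<\tau$, the remaining expected utility and the probability of lifetime ruin are
\[
W_t=\E\Big[\int_t^\tau e^{-\beta(s-t)}U(c_s)\,ds\,\Big|\,\mathcal F_t\Big],\qquad
\Psi_t=\E\big[e^{-\beta(\tau-t)}\,\big|\,\mathcal F_t\big].
\]
We take right-continuous versions and write $W=\E W_0$. A strategy is \emph{feasible} if, almost surely,
\begin{equation}\label{con}
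\Psi_t\le\vp(X_t)\quad\text{for all }t<\tau .
\end{equation}
The problem is to maximize $W$ over feasible strategies. Resting forever is feasible, so strategies with $W=-\infty$ may be ignored. The following assumption is in force throughout.

\begin{assum}\label{as}
(a) $U\in C^3(0,\infty)$, $U'>0$, $U''<0$, $U'(0+)=\infty$, and $U(0)<0\le U(\infty)$, in which $U(0)$ and $U(\infty)$ are possibly infinite limits. Moreover, $U(c)\le C(1+c^p)$ for some $p\in(0,1)$ with $\beta>rp+\gamma p/(1-p)$.

(b) $\vp\in C^4[0,\infty)$, $\vp(0)=1$, $\vp'<0$ on $[0,\infty)$, and $\vp(\infty)=0$.
\end{assum}

\begin{rem}
Utility after ruin is normalized to zero. If $U(0)\ge0$, the unconstrained optimal strategy never ruins \citep[Remark 3.1]{BY}, and the constraint is void. Part (a) holds for $\log c$ and for $c^{1-R}/(1-R)$ with $R>1$. It holds for $(c^{1-R}-1)/(1-R)$ if $R>1$, or if $0<R<1$ and $p=1-R$ satisfies the stated inequality.
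\end{rem}

For a penalty $\la\ge0$, define
\begin{equation}\label{V}
J_\la=W-\la\,\E e^{-\beta\tau},\qquad V(x,\la)=\sup\{J_\la:\text{feasible strategies with }X_0=x\}.
\end{equation}
The value of our problem is $V(x,0)$. Let $\tau^z$ denote the first time that wealth equals $z$.

\begin{lemm}\label{bounds}
There is $q\in(p,1)$ such that every strategy satisfies
\begin{equation}\label{mom}
\E\int_0^\tau e^{-\beta t}c_t^p\,dt\le Cx^p,\qquad \E e^{-\beta\tau^n}\le(x/n)^q\quad(n>x).
\end{equation}
There is a continuous function $B$ with $U(rx)<\beta B(x)<U(\infty)$ for $x>0$ such that $W_t\le B(X_t)$ under every feasible strategy. In particular, $U(rx)/\beta\le V(x,\la)\le B(x)$.
\end{lemm}

\begin{proof}
Let $\delta=\beta-rp-\gamma p/(1-p)>0$. The drift of $e^{-\beta t}X_t^p$ is at most $-e^{-\beta t}(\delta X_t^p+pX_t^{p-1}c_t)$, and $c^p\le(1-p)X^p+pX^{p-1}c$. This proves the first bound and its conditional version. For $q$ slightly larger than $p$, the same computation shows that $e^{-\beta t}X_t^q$ is a supermartingale, which proves the second.

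If $U(\infty)=\infty$, take $B=C(1+x^p)$ with $C$ large. Otherwise, consider the measure $\beta e^{-\beta(s-t)}1_{\{t<s<\tau\}}\,ds\,d\P$, conditionally on $\mathcal F_t$. Its mass lies in $[1-\vp(X_t),1]$. By Markov's inequality, it gives mass at most $(1-\vp(X_t))/2$ to $\{c_s>\bar c(X_t)\}$, in which $\bar c(x)^p=2\beta Cx^p/(1-\vp(x))$. Because $U(\infty)\ge0$,
\[
\beta W_t\le U(\infty)-\tfrac12\big(1-\vp(X_t)\big)\big(U(\infty)-U(\bar c(X_t))\big).
\]
Let $\beta B(X_t)$ be the larger of the right side and $(U(rX_t)+U(\infty))/2$.
\end{proof}

\subsection{Sufficient Conditions for Optimality}

Let $I=(U')^{-1}$ and $\tilde U(y)=\sup_{c>0}(U(c)-cy)$. Write
\[
\cL^{a,c}f=\tfrac12a^2f''+(rx+\theta a-c)f'-\beta f,\qquad
\cH f=\sup_{a\in\mathbb R,\,c>0}\big(U(c)+\cL^{a,c}f\big),
\]
and
\[
D(x,v,y)=\beta v-rxy-\tilde U(y),\qquad F(x,v,y)=-\frac{\gamma y^2}{D(x,v,y)}\quad\text{on }\{y>0,\ D>0\}.
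\]
When $f'>0$, the Hamilton--Jacobi--Bellman equation $\cH f=0$ says that $D(x,f,f')>0$ and $f''=F(x,f,f')$.

Put $\bar\la=-U(0)/\beta\in(0,\infty]$ and $Q=(0,\infty)\times[0,\bar\la)$. Let $\cC$ be the class of continuous functions $f$ on $Q$ for which $f_x$ exists and is Lipschitz in $x$, uniformly on compact subsets of $Q$. For such functions, $f_x$ is jointly continuous. We say that $(w,\ell)$ \emph{solves the free-boundary problem} if the following conditions hold.
\begin{enumerate}
\item[(F1)] The function $\ell:(0,\infty)\to[0,\bar\la)$ is continuous and is bounded near $0$. The function $w$ is convex, nonincreasing and differentiable in $\la$, and both $w$ and $\psi:=-w_\la$ belong to $\cC$.
\item[(F2)] $\psi(x,\la)=\vp(x)$ if $\la<\ell(x)$, and $\psi(x,\la)<\vp(x)$ if $\la>\ell(x)$.
\item[(F3)] $w_x>0$ and $D(x,w,w_x)>0$ if $\la\ge\ell(x)$, and $w_{xx}=F(x,w,w_x)$ if $\la>\ell(x)$.
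\item[(F4)] $w(0+,\la)=-\la$ for $\la\in[0,\bar\la)$, and $w(x,0)\le C(1+x^p)$.
\end{enumerate}

For the rest of this section, fix such a pair, and evaluate $D$, $F$ and their derivatives at $(x,w,w_x)$. We note four consequences. First, $0\le\psi\le\vp$, so $\psi=\vp$ and $\psi_x=\vp'$ whenever $\la\le\ell(x)$ and $\ell(x)>0$. Second, $\psi(0+,\la)=1$, by (F4) and convexity. Third, $\beta w\ge U(rx)$; this follows from $D>0$ if $\la\ge\ell(x)$, and then from monotonicity in $\la$. Fourth, on the interior of $\{x:\ell(x)\le\la\}$,
\begin{equation}\label{lin}
w_{xx}=F,\qquad \psi_{xx}=F_v\psi+F_y\psi_x .
\end{equation}
Indeed, the first equation holds there, in integrated form, for all larger penalties. It passes to the limit and can be differentiated from the right in $\la$.

For $\la\ge\ell(x)$, define
\begin{equation}\label{fb}
c^*(x,\la)=I(w_x),\qquad a^*(x,\la)=-\frac{\theta w_x}{F}=\frac{2D}{\theta w_x}.
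\end{equation}
These functions are continuous and positive. Given $(x,\la)\in Q$ and a wealth process starting at $x$, set
\begin{equation}\label{La}
\La_t=\la\vee\max_{s\le t}\ell(X_s),\qquad t<\tau.
\end{equation}
The measure $d\La$ on $(0,\tau)$ is carried by $\{\La_t=\ell(X_t)>0\}$.

\begin{lemm}\label{feedback}
On any filtered space carrying $Z$, there is exactly one strategy with $(a_t,c_t)=(a^*,c^*)(X_t,\La_t)$ for $t<\tau$. It is adapted to $Z$ and satisfies $\Psi_t=\psi(X_t,\La_t)$; hence, it is feasible. Its marginal utility $Y_t=U'(c_t)$ satisfies
\begin{equation}\label{euler}
dY_t=(\beta-r)Y_t\,dt-\theta Y_t\,dZ_t-\vp'(X_t)\,d\La_t .
\end{equation}
\end{lemm}

\begin{proof}
In Steps 1 and 2, all processes are stopped when wealth leaves a compact subinterval of $(0,\infty)$.

\emph{Step 1: It\^o's formula.} Let $X$ be any wealth process. On $\{\la>\ell(x)\}$, the functions $w$ and $w_x$ are $C^{2,1}$. Their derivatives
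\[
w_{xx}=F,\qquad w_{xxx}=F_x+F_vw_x+F_yF,\qquad w_\la=-\psi,\qquad w_{x\la}=-\psi_x
\]
extend continuously to $\{\la\ge\ell(x)\}$. Apply It\^o's formula along $(X,\La+\delta)$ and let $\delta\downarrow0$. It follows that It\^o's formula holds for $w(X,\La)$ and $w_x(X,\La)$ with these extended derivatives.

For $\Pi_t=\psi(X_t,\La_t)$, we approximate $\La$ from below. For $l>0$, let $\chi(x,l)$ equal $\vp''(x)$ if $l\le\ell(x)$, and $F_v\psi+F_y\psi_x$ otherwise. This is a locally bounded version of $\psi_{xx}(\cdot,l)$, and it is left-continuous in $l$. Let $\chi(\cdot,0)$ be any locally bounded version of $\psi_{xx}(\cdot,0)$. Put $\La^n=\La_0+2^{-n}\lfloor2^n(\La-\La_0)\rfloor$. When $\La^n$ jumps, its new value is $\ell(X_t)>0$, so $\psi(X,\La^n)$ does not jump. Apply the It\^o--Tanaka formula between jumps and let $n\to\infty$ to obtain
\[
d\Pi_t=\psi_x\,dX_t+\tfrac12\chi(X_t,\La_t)\,d\langle X\rangle_t .
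\]
The times at which $X$ equals its running minimum or maximum form a $d\langle X\rangle$-null set. The other times form countably many intervals. On each of them, $\La$ is a constant $l$ and $X$ lies in the interior of $\{\ell\le l\}$. By \eqref{lin} and the occupation times formula, we may therefore replace $\chi$ by $F_v\psi+F_y\psi_x$.

Now let $b^*=rx+\theta a^*-c^*$. Direct computation gives
\[
\tfrac12(a^*)^2F_x=-rw_x,\qquad \tfrac12(a^*)^2F_v=\beta,\qquad \tfrac12(a^*)^2F_y=-b^*.
\]
Thus, under the feedback \eqref{fb}, $Y=w_x(X,\La)$ satisfies \eqref{euler}, and $e^{-\beta t}\Pi_t$ is a local martingale.

\emph{Step 2: pathwise uniqueness.} Let $X^1$ and $X^2$ solve the feedback equation with the same $Z$ and the same $(x,\la)$. Write $\Delta X=X^1-X^2$, and similarly for other processes. Set
\[
G=-\Delta Y\,\Delta X-\Delta\La\,\Delta\Pi .
\]
Fix a time at which, say, $\La^1\le\La^2$. Both paths started at $x$, so every point between $X^1$ and $X^2$ has been visited by one of them. Hence, $\ell\le\La^2$ on this segment, and there $w_{xx}(\cdot,\La^2)=F\le-\ep$ for a constant $\ep>0$. Since $\psi$ is nonincreasing in $\la$, we have $\Delta\Pi\ge\psi(X^1,l)-\psi(X^2,l)$ for $l\in[\La^1,\La^2]$. Using $w_{x\la}=-\psi_x$ and $\psi\in\cC$, we get
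\begin{equation}\label{coercive}
G\ge\ep(\Delta X)^2+\int_{\La^1}^{\La^2}\big[\psi(X^1,l)-\psi(X^2,l)-\psi_x(X^1,l)\Delta X\big]\,dl
\ge(\ep-C|\Delta\La|)(\Delta X)^2 .
\end{equation}
By Step 1, up to a local martingale,
\[
dG=(\beta G+\Delta Y\Delta c)\,dt+\big[\vp'(X^1)\Delta X-\Delta\Pi\big]\,d\La^1+\big[\Delta\Pi-\vp'(X^2)\Delta X\big]\,d\La^2 .
\]
Here $\Delta Y\Delta c\le0$, because $I$ decreases. When $\La^1$ increases, $\Pi^1=\vp(X^1)$ and $\Pi^2\le\vp(X^2)$, so the first bracket is at most $C(\Delta X)^2$ by Taylor's theorem. The second bracket is treated in the same way.

Stop when the coefficient in \eqref{coercive} first equals $\ep/2$. For large $C'$, the stopped process $G\exp(-\beta t-C'(\La^1+\La^2))$ is a nonnegative local supermartingale starting at $0$, so it vanishes. Thus $X^1=X^2$ and $\La^1=\La^2$ up to this stopping time, which therefore never occurs.

\emph{Step 3: existence and the probability of ruin.} Until wealth leaves $(1/n,n)$, the coefficients are bounded continuous functionals of the path. Skorokhod's existence theorem and the Yamada--Watanabe theorem \citep[Chapter IV, Theorems 2.2 and 1.1]{IW} give a unique strong solution up to that exit time. Let $\tau$ be the limit of the exit times, and let $H_t=e^{-(r+\gamma)t-\theta Z_t}$. The process
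\[
H_tX_t+\int_0^tH_sc_s\,ds=x+\int_0^tH_s(a_s-\theta X_s)\,dZ_s
\]
is a nonnegative local martingale on $[0,\tau)$, so it converges and has finite quadratic variation. On $\{\tau<\infty\}$, it follows that $X$ has a finite limit, necessarily $0$, and that $\int_0^\tau(c+a^2)\,dt<\infty$. We thus have a strategy with ruin time $\tau$.

The bounded local martingale $e^{-\beta t}\Pi_t$ converges as $t\uparrow\tau$. On $\{\tau=\infty\}$, its limit is $0$. On $\{\tau<\infty\}$, there are two cases. If $\La$ is eventually constant, then $\Pi_t\to1$ because $\psi(0+,\cdot)=1$. Otherwise, $\Pi_t=\vp(X_t)$ along a sequence of times increasing to $\tau$, and again $\Pi_t\to1$. The limit is therefore $e^{-\beta\tau}$, so $\Pi=\Psi$.
\end{proof}

\begin{lemm}\label{verif}
For $(x,\la)\in Q$, every feasible strategy from $x$ satisfies $J_\la\le w(x,\la)$. Equality holds if and only if the strategy agrees with that of Lemma~\ref{feedback}, $dt\,d\P$-almost everywhere before ruin. In particular, $w=V$ on $Q$.
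\end{lemm}

\begin{proof}
Take either a feasible strategy with $W>-\infty$ or the strategy of Lemma~\ref{feedback}. With $\La$ as in \eqref{La}, define
\begin{align*}
N_t&=\int_0^te^{-\beta s}U(c_s)\,ds+e^{-\beta t}\big(w(X_t,\La_t)+\La_t\Psi_t\big),\\
A_t&=-\int_0^te^{-\beta s}\big(U(c_s)+\cL^{a_s,c_s}w\big)\,ds+\int_0^te^{-\beta s}\big(\vp(X_s)-\Psi_s\big)\,d\La_s,
\end{align*}
in which $w_{xx}$ stands for $F$. Because $e^{-\beta t}\Psi_t$ is a martingale, Step 1 above shows that $N+A$ is a local martingale on $[0,\tau)$. We have $U(c)+\cL^{a,c}w\le0$, with equality only at $(a^*,c^*)$. Together with \eqref{con}, this shows that both terms of $A$ are nondecreasing. By (F2),
\[
N_0=w(x,\la)+\la\Psi_0-(\La_0-\la)(\vp(x)-\Psi_0).
\]
Let $T=\tau^{1/m}\wedge\tau^n$. Since $\sup_{t\le T}|N_t|$ is integrable,
\begin{equation}\label{ident}
\E\int_0^Te^{-\beta t}U(c_t)\,dt-\la\E\Psi_0+\mathcal R_{m,n}
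=w(x,\la)-(\La_0-\la)(\vp(x)-\E\Psi_0)-\E A_T,
\end{equation}
in which $\mathcal R_{m,n}=\E[e^{-\beta T}(w(X_T,\La_T)+\La_T\Psi_T);T<\infty]$. Let $m\to\infty$ and then $n\to\infty$. The first term tends to $W$, by \eqref{mom} and monotone convergence.

Before $T$, the process $\La$ is bounded by a constant $C_n$ independent of $m$. Use $w(1/m,\La)\ge w(1/m,0)-\La$ at the lower exit and $\beta w\ge U(rn)$ at the upper exit to get
\[
\mathcal R_{m,n}\ge-|w(1/m,0)|-C_n\E\big[e^{-\beta\tau^{1/m}}-e^{-\beta\tau}\big]-C(x/n)^q .
\]
The right side has iterated limit $0$. Hence, $J_\la\le w(x,\la)-\E A_{\tau-}$, and equality with $w(x,\la)$ forces $(a,c)=(a^*,c^*)$ almost everywhere.

For the strategy of Lemma~\ref{feedback}, the right side of \eqref{ident} equals $w(x,\la)$. By convexity, $w(z,l)+l\psi(z,l)\le w(z,0)$, so
\[
\mathcal R_{m,n}\le|w(1/m,0)|+C(1+n^p)(x/n)^q.
\]
This bound also has iterated limit $0$, so $J_\la\ge w(x,\la)$.
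\end{proof}

\section{Main Result}

In this section, we prove that $V$, together with a suitable index, satisfies (F1)--(F4). We first define the index and treat the boundary conditions. We then establish regularity in wealth and, finally, regularity in the penalty.

\subsection{The Unconstrained Problem and the Index}

Let $\rho>1$ and $-\nu<0$ be the roots of $\gamma z(z-1)+(\beta-r)z-\beta=0$. Assumption~\ref{as} gives $\nu>p/(1-p)$ and $I(y)\le Cy^{-1/(1-p)}$ for small $y$. We may thus define
\begin{equation}\label{K}
K(y)=\frac\nu\beta\int_0^1s^{\nu-1}\tilde U(sy)\,ds,\qquad
\cI(y)=-K'(y)=\frac\nu\beta\int_0^1s^{\nu}I(sy)\,ds .
\end{equation}
The function $K$ decreases from $U(\infty)/\beta$ to $-\bar\la$. The function $\cI$ decreases from $\infty$ to $0$, and $\cI'<0$.

Let $V^*(x,\la)$ be the supremum of $J_\la$ over \emph{all} strategies. The next lemma is due to \cite{KLSS}; see Lemmas 3.2 and 3.3 and Remark 3.1 of \cite{BY}, with $P=-\la$. Two integrations by parts turn their equation for $a(P)$ into $K(U'(a))=P$.

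\begin{lemm}\label{klss}
Let $0<\la<\bar\la$, and define $\bar y$ by $K(\bar y)=-\la$. Then $V^*(\cdot,\la)$ is concave, $V^*(0+,\la)=-\la$, and $V^*_x(0+,\la)=\bar y$. The supremum is attained by a strategy whose probability of lifetime ruin is $\psi^*(x,\la)=(V^*_x(x,\la)/\bar y)^\rho$. If $\bar\la<\infty$, then $V^*(x,\bar\la)$ is attained by a strategy that never ruins.
\end{lemm}

The function $V$ is convex, nonincreasing and $1$-Lipschitz in $\la$. By feasibility,
\[
u(x,\la):=V(x,\la)+\la\vp(x)=\sup\big\{W+\la(\vp(x)-\E e^{-\beta\tau})\big\}
\]
is convex and nondecreasing in $\la$. It tends to infinity with $\la$, by Lemma~\ref{bounds}. Define the \emph{index}
\begin{equation}\label{ell}
\ell(x)=\max\{\la\ge0:u(x,\la)=u(x,0)\}.
\end{equation}

\begin{lemm}\label{bdry}
The function $V$ satisfies (F4). The index is bounded near $0$, and $\ell(x)<\bar\la$ for all $x$.
\end{lemm}

\begin{proof}
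The growth bound follows from \eqref{mom}. For $0<\la<\bar\la$, Lemma~\ref{klss} gives $V(x,\la)\le-\la+\bar yx$, and hence $V(x,0)\le u(x,\la)\le\bar yx$.

Let $S=-\log\vp$. Consider the riskless strategy $c=rX+\beta/(2S'(X))$, along which $S(X_t)$ falls at rate $\beta/2$. It has $\tau=2S(x)/\beta$ and $\Psi_t=\vp(X_t)^2$, so it is feasible. Thus $V(x,\la)\ge-Cx-\la\vp(x)^2$ for $x\le1$ and all $\la\ge0$, which completes (F4). Taking $\la=\ell(x)$ gives $\ell(x)(\vp(x)-\vp(x)^2)\le Cx$. Since $\vp'(0)<0$, the index is bounded near $0$.

Suppose $\ell(x)\ge\bar\la$, so that $\bar\la<\infty$. A strategy that never ruins is feasible, so $V(x,\bar\la)=V^*(x,\bar\la)$. For $0<\la<\bar\la$,
\[
(\bar\la-\la)\vp(x)=V(x,\la)-V(x,\bar\la)\le V^*(x,\la)-V^*(x,\bar\la)\le(\bar\la-\la)\psi^*(x,\la).
\]
As $\la\uparrow\bar\la$, we have $\bar y\to\infty$, while $V^*_x\le(V^*+\la)/x$ stays bounded. Thus $\psi^*(x,\la)\to0$, a contradiction.
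\end{proof}

\subsection{Regularity of the Value Function}

We use the following change of clock. Suppose that $dX=b\,dt+a\,dZ$, that $k\ge1/2$ is progressively measurable, and that $\Theta_t=\int_0^tk_s\,ds$ is finite for $t<\tau$. Put $k=1$ after $\tau$, and relabel time $t$ as $\Theta_t$, both in the path and in the filtration. By L\'evy's theorem, $\int\sqrt k\,dZ$ becomes a Brownian motion. The relabeled path is the wealth process of the controls
\begin{equation}\label{clock}
a_k=a/\sqrt k,\qquad c_k=rX+\theta a/\sqrt k-b/k,
\end{equation}
provided that $c_k\ge0$. The new controls are locally integrable in the required sense, by the Cauchy--Schwarz inequality. The new ruin time is $\Theta_\tau$, which may be infinite.

Define $M(x,a,c)=U(c)+U'(c)(rx+\theta a/2-c)$ for $a\ge0$, with $M=\infty$ at $c=0$. Call a strategy \emph{tame} if, before ruin,
\[
a_t\ge0\quad\text{and}\quad M(X_t,a_t,c_t)\le\beta B(X_t).
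\]
By concavity, $M\ge U(rx+\theta a/2)$. Also, $M\ge\tilde U(y)+rxy$ with $y=U'(c)$, and this lower bound tends to $\infty$ as $c\to0$ and to $U(\infty)$ as $c\to\infty$. Since $\beta B<U(\infty)$, \emph{the processes $a$, $c$ and $1/c$ are bounded while wealth is in a compact subinterval of $(0,\infty)$, uniformly over tame strategies.}

\begin{lemm}\label{tame}
The supremum in \eqref{V} may be restricted to tame feasible strategies.
\end{lemm}

\begin{proof}
Take a feasible strategy with $W>-\infty$. Where $a<0$, change the signs of $a$ and $dZ$ and add $2\theta|a|$ to consumption. Wealth is unchanged and utility does not fall, so we may assume $a\ge0$.

For fixed $(x,a,c)$ and $k>1$, the consumption rate in \eqref{clock} is
\[
c_k=(1-k^{-1})rx+\theta a(k^{-1/2}-k^{-1})+c/k>0,\qquad\text{and}\qquad
\frac{d}{dk}\big[kU(c_k)\big]=M(x,a_k,c_k).
\]
As $k\to\infty$, this derivative tends to $U(rx)<\beta B(x)$. Let $k(x,a,c)$ be the least $k\ge1$ for which $M(x,a_k,c_k)\le\beta B(x)$. It is a Borel function, bounded by $C(1+a^2+c)$ for $x$ in a compact set, and
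\begin{equation}\label{gain}
kU(c_k)\ge U(c)+(k-1)\beta B(x).
\end{equation}
Change the clock with $k_t=k(X_t,a_t,c_t)$. The new strategy is tame. Its ruin probability at time $\Theta_t$ is $\E[e^{-\beta(\Theta_\tau-\Theta_t)}\mid\mathcal F_t]\le\Psi_t$, so it is feasible.

Since $1-e^{-\beta(\Theta_s-s)}=\int_0^s\beta(k_t-1)e^{-\beta(\Theta_t-t)}dt$, Fubini's theorem and conditioning give
\[
W=\E\int_0^\tau e^{-\beta\Theta_t}\big[U(c_t)+(k_t-1)\beta W_t\big]\,dt .
\]
By Lemma~\ref{bounds} and \eqref{gain}, this is at most $\E\int_0^\tau e^{-\beta\Theta_t}kU(c_k)\,dt$, which is the utility of the new strategy. Hence, $J_\la$ does not fall.
\end{proof}

\begin{lemm}\label{c11}
$V\in\cC$.
\end{lemm}

\begin{proof}
Fix $\la$ and omit it from the notation. Let $x$ range over a compact subinterval of $(0,\infty)$. All constants below are independent of $x$ and $\la$.

\emph{Step 1: semiconcavity.} Let $h$ be small. Use $c=rX$ and a large constant $a$ until wealth reaches $x\pm h$. Then rest for time $s=C_0h^2$, and afterwards follow a nearly optimal feasible strategy. As $a\to\infty$, the first stage becomes an instantaneous fair gamble. During this stage, the conditional ruin probability at wealth $z$ is at most
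\[
e^{-\beta s}\Big(\vp(z)+\tfrac12h^2\max_{[x-h,x+h]}|\vp''|+o(1)\Big),
\]
uniformly in $z$. For a suitable $C_0$ and large $a$, this is at most $\vp(z)$, and the strategy is feasible. Since $V$ is locally bounded, the rest costs $O(h^2)$. Therefore,
\begin{equation}\label{scv}
V(x+h)+V(x-h)\le2V(x)+Ch^2.
\end{equation}

\emph{Step 2: a cutoff process.} Let $\ep$ be small and nonzero. Take a tame feasible strategy from $x$ with $J_\la\ge V(x)-\ep^2$. Fix $d>0$ smaller than the left endpoint of the interval over which $x$ ranges. Let $T_n$ be the first time that $|X-x|=d(1-2^{-n})$, so $T_0=0$. Define $\eta$ by $\eta_0=1$ and $\dot\eta=-8^n$ on $[T_{n-1},T_n)$, until the time $\zeta_0$ at which $\eta$ reaches $0$.

On $\{T_n<\zeta_0\}$, wealth moves at least $d2^{-n}$ within time $8^{-n}$ after $T_{n-1}$. Its coefficients are bounded during this time. The Burkholder--Davis--Gundy inequality with exponent $14$ gives
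\[
\P(T_n<\zeta_0)\le C\,(2^n8^{-n/2})^{14}=C2^{-7n}.
\]
Let $n_0$ be the largest integer with $|\ep|8^{n_0}\le\ep_0$, in which $\ep_0$ is a small constant chosen below. Put $\zeta=\zeta_0\wedge T_{n_0}\le1$ and $\Omega_0=\{\zeta=\zeta_0\}$. Then
\begin{equation}\label{cut}
\P(\Omega_0^c)\le C\ep^2,\qquad \E\sup_{t<\zeta}\dot\eta_t^2\le C\sum_n64^n2^{-7n}\le C .
\end{equation}

\emph{Step 3: semiconvexity.} Recall that $S=-\log\vp$. Let $\Phi(z,e)=S^{-1}(S(z)+e)$, so that $\vp(\Phi(z,e))=\exp(-e)\vp(z)$. Until $\zeta$, run the path $\hat X_t=\Phi(X_t,\ep\eta_t)$ on the clock
\[
\Theta_t=t+\ep(1-\eta_t)/\beta,\qquad\text{that is,}\quad k_t=1-\ep\dot\eta_t/\beta .
\]
By It\^o's formula and \eqref{clock}, the consumption rate is
\[
\hat c=r\Phi+\theta\Phi_za/\sqrt k-\big(\Phi_zb+\tfrac12\Phi_{zz}a^2+\ep\dot\eta\,\Phi_e\big)/k .
\]
Because $\vp\in C^4$, this is a $C^2$ function of $(\ep\eta,\ep\dot\eta)$ near the origin, with uniformly bounded derivatives, and it equals $c$ at the origin. Choose $\ep_0$ so small that $k\ge1/2$ and $\hat c$ stays in a compact subset of $(0,\infty)$.

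On $\Omega_0$, we have $\hat X_\zeta=X_\zeta$, and we continue with the original strategy. Off $\Omega_0$, we rest forever after $\zeta$. For $t<\zeta$, the remaining time to ruin is $\tau-t+\ep\eta_t/\beta$ on $\Omega_0$ and is infinite otherwise. The new conditional ruin probability is therefore at most
\[
e^{-\ep\eta_t}\Psi_t\le e^{-\ep\eta_t}\vp(X_t)=\vp(\hat X_t).
\]
Thus the new strategy, which starts from $\Phi(x,\ep)$, is feasible for either sign of $\ep$.

Let $\Gamma=e^{-\beta\zeta}(W_\zeta-\la\Psi_\zeta)$, so that $J_\la=\E\int_0^\zeta e^{-\beta t}U(c_t)\,dt+\E\Gamma$. We have $\Gamma\le C$ by Lemma~\ref{bounds}, and $\E\Gamma\ge-C$ by near optimality. Hence, $\E|\Gamma|\le C$ and $\E[\Gamma;\Omega_0^c]\le C\ep^2$. The payoff of the new strategy is
\[
\E\int_0^\zeta e^{-\beta t}e^{-\ep(1-\eta_t)}k_tU(\hat c_t)\,dt+e^{-\ep}\,\E[\Gamma;\Omega_0]+O(\ep^2).
\]
Add the payoffs for $\ep$ and $-\ep$, using the same original strategy and cutoff. The first-order terms cancel, and \eqref{cut} bounds the second-order terms. We obtain
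\begin{equation}\label{scx}
V(\Phi(x,\ep))+V(\Phi(x,-\ep))\ge2V(x)-C\ep^2 .
\end{equation}

Since $V$ is locally bounded, \eqref{scv} shows that it is locally semiconcave, and thus locally Lipschitz. By \eqref{scx}, $V\circ S^{-1}$ is locally semiconvex, and hence so is $V$. Therefore, $V_x$ exists and is locally Lipschitz, uniformly in $\la$. Joint continuity follows because $V$ is Lipschitz in $\la$.
\end{proof}

In particular, $u$ is continuous. Thus $\ell$ is upper semicontinuous, and $O=\{(x,\la)\in Q:\la>\ell(x)\}$ is open. From now on, $D$ and $F$ are evaluated at $(x,V,V_x)$.

\begin{lemm}\label{hjb}
We have $V_x>0$ and $D>0$ on the closure of $O$ in $Q$, and $V_{xx}=F$ on $O$. For every $\la$, we have $V_{xx}\ge F$ at almost every $x$ at which $V_x>0$ and $D>0$.
\end{lemm}

\begin{proof}
Fix $\la$ and a point $x$ at which $V(\cdot,\la)$ is twice differentiable. Let $f^\pm(z)$ be its second-order Taylor polynomial at $x$, plus or minus $\ep(z-x)^2$. Let $T$ be the exit time from $(x-h,x+h)$.

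We first show that $\cH V(x)\ge0$. Otherwise, for small $\ep$ and $h$, all tame controls satisfy $U(c)+\cL^{a,c}f^+\le-\ep$ before $T$, and $V\le f^+-\ep h^2/2$ at $x\pm h$. Take a tame feasible strategy and $z=x\pm h$. Under the probability with density proportional to $e^{-\beta T}1_{\{X_T=z\}}$, when this is not identically zero, the part of the strategy after $T$ is feasible from $z$. Together with It\^o's formula, this gives
\[
J_\la\le\E\Big[\int_0^Te^{-\beta t}U(c_t)\,dt+e^{-\beta T}V(X_T,\la)\Big]\le V(x,\la)-\min(\ep/\beta,\ep h^2/2),
\]
contrary to Lemma~\ref{tame}. The last assertion of the lemma follows.

Now let $(x,\la)\in O$. For some $\delta>0$, we have $u(z,\la)-u(z,0)\ge2\delta\la$ for $z$ near $x$. A feasible strategy from $z$ has $W\le u(z,0)$. If its payoff is within $\delta\la$ of $V(z,\la)$, its ruin probability is therefore at most $\vp(z)-\delta$. Take $h$ so small that $\vp$ varies by less than $\delta$ on $[x-h,x+h]$. Then any constant control $(a,c)$ until $T$, followed by such nearly optimal strategies, is feasible. Hence,
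\[
V(x,\la)\ge\E\Big[\int_0^Te^{-\beta t}U(c)\,dt+e^{-\beta T}V(X_T,\la)\Big].
\]
Apply It\^o's formula to $f^-$, and let $h$ and then $\ep$ tend to $0$. This gives $U(c)+\cL^{a,c}V(x)\le0$, so $\cH V(x)=0$.

If $V_x\le0$ at this point, then $a=0$ and $c\to\infty$ give $\cH V\ge U(\infty)-\beta V>0$. Thus $V_x>0$, $D>0$ and $V_{xx}=F$. From $D>0$, we get $\tilde U(V_x)<\beta B(x)<\tilde U(0+)$, which bounds $V_x$ away from zero for $x$ in a compact set. By Lemma~\ref{c11}, $D=\gamma V_x^2/|V_{xx}|$ is also bounded away from zero there. By continuity, these bounds extend to the closure of $O$, and the equation extends to all of $O$.
\end{proof}

\subsection{Probability of Lifetime Ruin}

We next study $-V_\la$, which will turn out to be the probability of lifetime ruin under the optimal strategy.

\begin{lemm}\label{psi}
The function $V$ is differentiable in $\la$ on $Q$, and $\psi=-V_\la$ belongs to $\cC$ and satisfies (F2). On $O$, we have $\psi_{xx}=F_v\psi+F_y\psi_x$.
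\end{lemm}

\begin{proof}
\emph{Step 1: difference quotients.} Work on a compact rectangle in $Q$. For $\la_1<\la_2$ close to each other, let
\[
g=\frac{V(\cdot,\la_1)-V(\cdot,\la_2)}{\la_2-\la_1},\qquad\text{so that}\quad 0\le g\le\vp .
\]
On $\{\ell\ge\la_2\}$, we have $g=\vp$, and thus $g''=\vp''$ almost everywhere. On $\{\ell<\la_2\}$, the point $(x,V,V_x)$ at $\la_2$ lies in a fixed compact subset of the domain of $F$, and the corresponding point at $\la_1$ is uniformly close to it. There, Lemma~\ref{hjb} gives
\begin{equation}\label{g}
g''\ge\bar F_vg+\bar F_yg'\quad\text{almost everywhere},
\end{equation}
in which the bars denote averages over the segment joining the two points. Altogether, $g''\ge-C(1+|g'|)$.

If $g'(x_0)>0$, then $1+g'(x)\ge(1+g'(x_0))e^{-C(x-x_0)}$ to the right of $x_0$, as long as $g'>0$. The symmetric bound holds to the left if $g'(x_0)<0$. Because $0\le g\le1$, it follows that $|g'|\le C$ and $g''\ge-C$ on any smaller interval, uniformly in $\la_1$ and $\la_2$.

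\emph{Step 2: differentiability.} Fix $0<\la<\bar\la$. Let $\psi_1\ge\psi_2$ be minus the left and right derivatives of $V$ in $\la$. By Step 1, they are locally Lipschitz and semiconvex in $x$, and they are locally uniform limits of the quotients $g$.

Let $\mathcal G$ be the interior of $\{\ell\le\la\}$. Its complement is the closure of $\{\ell>\la\}$, on which $\psi_1=\psi_2=\vp$. On $\mathcal G$, the equation $V_{xx}=F$ holds for all penalties greater than $\la$ and, by continuity, for $\la$. Thus, on $\mathcal G$, \eqref{g} holds when $\la_2=\la$, and it holds with equality when $\la_1=\la$. In the limit,
\[
\psi_1''\ge F_v\psi_1+F_y\psi_1',\qquad \psi_2''=F_v\psi_2+F_y\psi_2'
\]
on $\mathcal G$, in the sense of distributions. Since $F_v>0$, the function $e^{-\int F_y}(\psi_1-\psi_2)'$ is strictly increasing on every interval on which $\psi_1>\psi_2$. Hence, $\psi_1-\psi_2$ has no positive maximum. Both functions tend to $1$ at $0$, by (F4) and convexity, and to $0$ at infinity. It follows that $\psi_1=\psi_2$.

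\emph{Step 3: regularity.} By convexity, $\psi$ is continuous in $\la$, with the right derivative used at $\la=0$. Condition (F2) follows from \eqref{ell} and the convexity of $u$. Let $\la>0$. On $\{\ell<\la\}$, the linear equation shows that $\psi(\cdot,\la)$ is $C^2$, with second derivative bounded uniformly on compact subsets of $Q$. At every other point, $\vp$ touches $\psi(\cdot,\la)$ from above. So, for large $C$, the function $\psi-Cx^2$ is touched from above at each point of a given compact interval by a function with negative second derivative, and it is therefore concave. Together with Step 1, this bounds the Lipschitz constant of $\psi_x$. The bound passes to $\la=0$ in the limit.
\end{proof}

\begin{lemm}\label{cont}
The index $\ell$ is continuous.
\end{lemm}

\begin{proof}
It remains to prove lower semicontinuity. Suppose $x_n\to x_0$ and $\ell(x_n)<\la_1<\la_2\le\ell(x_0)$. We take $x_n>x_0$; the other case is symmetric. For $\la\in(\la_1,\la_2)$, the point $(x_0,\la)$ is in the closure of $O$. Because $u(\cdot,\la)-u(\cdot,0)$ attains its minimum value $0$ at $x_0$,
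\[
V(x_0,\la)=V(x_0,0)-\la\vp(x_0),\qquad V_x(x_0,\la)=V_x(x_0,0)-\la\vp'(x_0).
\]
Since $\vp'(x_0)\ne0$ and $\tilde U$ is strictly convex, $D$ is strictly concave in $\la$ at $x_0$. The function $y^2/D$ is convex in $(y,D)$ and strictly decreasing in $D$. Hence, $h(\la)=-F(x_0,V(x_0,\la),V_x(x_0,\la))$ is strictly convex.

At points with $\ell\ge\la$, we have $\psi=\vp$ and $\psi_x=\vp'$. Lemma~\ref{psi} therefore gives
\begin{equation}\label{second}
\psi_{xx}(x,\la)\to F_v\vp(x_0)+F_y\vp'(x_0)=h'(\la)\quad\text{as }x\to x_0\text{ within }\{\ell<\la\}.
\end{equation}
Choose $\la<\la'$ in $(\la_1,\la_2)$ with $h'(\la)\ne\vp''(x_0)$. By \eqref{second} and Rolle's theorem applied to $\psi_x-\vp'$, there is $\delta>0$ such that no component of $\{\ell<\la\}$ is contained in $[x_0,x_0+\delta]$. For large $n$, the component containing $x_n$ thus contains $[x_n,x_0+\delta]$. So $\ell<\la$ on $(x_0,x_0+\delta]$.

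The function $\psi(\cdot,\la')-\psi(\cdot,\la)$ vanishes at $x_0$ together with its derivative. Its second derivative tends to $h'(\la')-h'(\la)>0$ as $x\downarrow x_0$. It is therefore positive just to the right of $x_0$, which contradicts the convexity of $V$ in $\la$.
\end{proof}

\begin{thm}\label{main}
Let Assumption~\ref{as} hold, and define $V$ and $\ell$ by \eqref{V} and \eqref{ell}.
\begin{enumerate}
\item[(i)] The pair $(V,\ell)$ is the unique solution of the free-boundary problem (F1)--(F4).
\item[(ii)] For each $x>0$, there is a strategy that maximizes expected utility of consumption subject to \eqref{con}. It is unique up to null sets and is adapted to $Z$. With $\La_t=\max_{s\le t}\ell(X_s)$, it is given before ruin by
\[
c_t=I(V_x),\qquad \pi_t=\frac{2}{\mu-r}\cdot\frac{\beta V-rX_tV_x-\tilde U(V_x)}{V_x},
\]
in which $V$ and $V_x$ are evaluated at $(X_t,\La_t)$.
\item[(iii)] Under this strategy, the conditional probability of lifetime ruin is $-V_\la(X_t,\La_t)$, the penalty $\La$ increases only when \eqref{con} binds, and marginal utility satisfies \eqref{euler}.
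\item[(iv)] The optimal strategy of \cite{BY} under the single constraint $\P(\tau<\tau_d)\le\vp(x)$, taken with $P=0$ if that constraint is slack, satisfies \eqref{con} if and only if $\ell(x)=\sup\ell$.
\end{enumerate}
\end{thm}

\begin{proof}
Lemmas~\ref{bdry}--\ref{cont} show that $(V,\ell)$ satisfies (F1)--(F4). By Lemma~\ref{verif}, any solution has $w=V$, and (F2) then determines its index. This proves (i). Parts (ii) and (iii) are Lemmas~\ref{feedback} and \ref{verif} with $\la=0$.

If $\ell(x)=\sup\ell$, then $\La$ is constant along every wealth process. The proof of Lemma~\ref{verif} then uses feasibility only through $\E\Psi_0\le\vp(x)$. Our strategy is thus the only optimizer under the single constraint, so it is that of \cite{BY}.

Conversely, if their strategy is feasible, then it is optimal for our problem and coincides with ours. Its marginal utility satisfies \eqref{euler} without the last term \citep[Section 3.2]{BY}, so $\La$ is almost surely constant. On compact intervals, $b^*$ is bounded and $a^*$ is bounded above and away from zero, so wealth reaches each positive level with positive probability. Hence, $\ell\le\ell(x)$.
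\end{proof}

\subsection{An Explicit Solution}

Let $\kappa=1-1/\rho$. With $K$ and $\cI$ as in \eqref{K}, define $y(m)$, $\omega(m)$ and $L(m)$ for $m\ge0$ by
\[
\cI(y(m))=\kappa m+\frac{\vp(m)}{|\vp'(m)|},\qquad
\omega(m)=\frac{y(m)}{\vp(m)^{1/\rho}},\qquad
L(m)=-K(y(0))+\int_0^m\frac{\vp(s)^{1/\rho}}{|\vp'(s)|}\,\omega'(s)\,ds .
\]
Suppose that $\omega'<0$, so that $L$ is strictly decreasing. To each $\la\in(L(\infty),\bar\la)$, associate the pair
\[
(m_\la,y_\la)=\big(L^{-1}(\la),\,y(L^{-1}(\la))\big)\ \text{ if }\la\le L(0),\qquad
(m_\la,y_\la)=\big(0,\,K^{-1}(-\la)\big)\ \text{ if }\la\ge L(0),
\]
and the function
\begin{equation}\label{cX}
\cX(z,\la)=m_\la(z/y_\la)^{\rho-1}+\rho z^{\rho-1}\int_z^{y_\la}s^{-\rho}\,\cI(s)\,ds,\qquad 0<z\le y_\la .
\end{equation}

\begin{thm}\label{explicit}
Let Assumption~\ref{as} hold, and suppose that $\omega'<0$ on $[0,\infty)$. Then $\ell=\max(L,0)$, so that $\La_t=\ell(\min_{s\le t}X_s)$. The optimal strategy and its conditional probability of lifetime ruin are
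\[
c_t=I(Y_t),\qquad \pi_t=\frac{\mu-r}{\sigma^2}\,\rho\,\big(\cI(Y_t)-\kappa X_t\big),\qquad
\Psi_t=\vp(m_{\La_t})\,(Y_t/y_{\La_t})^\rho,
\]
in which $Y_t$ is the unique solution of $\cX(Y_t,\La_t)=X_t$. In particular, at a new minimum $m$ of wealth with $L(m)\ge0$, the amount invested is $\frac{\mu-r}{\sigma^2}\rho\,\vp(m)/|\vp'(m)|$, whatever the utility function.
\end{thm}

\begin{proof}
We construct a solution of (F1)--(F4) with index $\max(L,0)$. The function in \eqref{cX} satisfies $z\cX_z=\rho(\kappa\cX-\cI(z))$ and $\cX(y_\la,\la)=m_\la$. Moreover, $\kappa\cX$ is a weighted average of $\kappa m_\la<\cI(y_\la)$ and of the values of $\cI$ on $[z,y_\la]$. Hence, $\kappa\cX<\cI(z)$ and $\cX_z<0$. The weight of $[z,2z]$ is constant for small $z$, so $\cX(0+,\la)=\infty$.

For $x\ge m_\la$, write $x=\cX(z,\la)$ and define $w(x,\la)=K(z)+\kappa xz$. Differentiation gives $w_x=z$. The identities $\tilde U=\beta K-\gamma\rho z\cI$ and $\beta\kappa-r=-\gamma\rho\kappa$ give
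\[
D(x,w,w_x)=\gamma\rho z\,(\cI(z)-\kappa x)>0,\qquad w_{xx}=1/\cX_z=F(x,w,w_x).
\]
This is (F3).

The function $w-xz=K(z)-z\cX(z,\la)/\rho$ depends on $\la$ only through a multiple of $z^\rho$. By the envelope theorem, $w_\la$ is a multiple of $z^\rho$. To find the multiple, differentiate $w(m_\la,\la)=K(y_\la)+\kappa m_\la y_\la$. For $\la=L(m)$, this yields
\[
w_\la(m,\la)\,L'(m)=-\frac{\vp(m)}{|\vp'(m)|}\,y'(m)-\frac{y(m)}\rho=-\vp(m)L'(m).
\]
For $\la>L(0)$, it yields $w_\la(0,\la)=-1$. In both cases, $\psi:=-w_\la=\vp(m_\la)(z/y_\la)^\rho$. For $\la<L(x)$, put $w(x,\la)=w(x,L(x))+(L(x)-\la)\vp(x)$. Then $w$ is continuously differentiable in $\la$, with $\psi=\vp$ in this last region.

Let $\omega_\la=y_\la\vp(m_\la)^{-1/\rho}$, and put $\omega_\la=\omega(\infty)$ for $\la\le L(\infty)$. This function of $\la$ is continuous and nondecreasing. We claim that the inverse of $\psi(\cdot,\la)$ is
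\[
\xi(s,\la)=s^\kappa\int_s^1v^{-\kappa-1}\,\cI\Big(v^{1/\rho}\max\{\omega_\la,\omega(\vp^{-1}(v))\}\Big)\,dv,\qquad 0<s\le1.
\]
Indeed, both functions vanish at $s=1$ and solve
\[
s\xi_s=\kappa\xi-\cI\big(s^{1/\rho}\max\{\omega_\la,\omega(\vp^{-1}(s))\}\big).
\]
For the inverse of $\psi$, this follows from the definition of $y(\cdot)$ in the region $\la\le L(x)$, and from the equation for $\cX$ in the other region.

The derivative $\xi_s$ is negative, jointly continuous, and locally Lipschitz in $s$, uniformly for $\la$ in compact sets. Thus $\psi\in\cC$. Since $\xi$ is nonincreasing in $\la$, the function $w$ is convex in $\la$. Since $\xi(s,\la)<\vp^{-1}(s)$ for $s<\vp(m_\la)$, condition (F2) holds.

Finally, fix $\la'\in(\max(L(0),0),\bar\la)$. Then $w(\cdot,\la')$ is $C^2$ and $w(0+,\la')=-\la'$. Also, $\kappa x<\cI(z)\le Cz^{-1/(1-p)}$ gives $w_x(x,\la')\le Cx^{p-1}$. The identity $w(x,\la)=w(x,\la')+\int_\la^{\la'}\psi(x,l)\,dl$ now gives $w\in\cC$ and (F4). Theorem~\ref{main} completes the proof.
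\end{proof}

\begin{rem}
Let $U$ satisfy Assumption~\ref{as} with $U'(c)=c^{-R}$, and let $\vp(x)=(1+kx)^{-\alpha}$ with $k>0$ and $0<\alpha\le R\rho$. Then $\cI=I/b_0$, with $b_0=\beta(\nu+1-1/R)/\nu$, and
\[
\frac{\omega'(m)}{\omega(m)}=\frac{\alpha k}{\rho(1+km)}-\frac{Rk(1+\alpha\kappa)}{1+k(1+\alpha\kappa)m}<0 .
\]
Thus Theorem~\ref{explicit} applies. At a new minimum $m$ with $L(m)\ge0$, the optimal rate of consumption is $b_0\big(\kappa m+(1+km)/(\alpha k)\big)$. For large $k$, we have $L(0)>0$, so $\ell$ has no maximum on $(0,\infty)$. By Theorem~\ref{main}(iv), the strategy of \cite{BY} then violates \eqref{con} with positive probability from every initial wealth.
\end{rem}

\begin{rem}\label{highs}
The index need not be nonincreasing. Let $U$ satisfy Assumption~\ref{as} with $U'(c)=c^{-R}$ and $R\ge1$, so that $\bar\la=\infty$, and let $\vp(x)=e^{-kx}$. Suppose that $\ell\le\la$ everywhere for some $\la>0$. The proof of Lemma~\ref{verif} for this $\la$ would then not use the constraint at all, so the unconstrained optimizer would be feasible and $\psi^*(\cdot,\la)\le\vp$. This is impossible, because $V^*_x$ is of order $x^{-R}$ and $\psi^*$ is of order $x^{-R\rho}$ for large $x$. Hence, $\ell$ is unbounded as $x\to\infty$, and the penalty for ruin rises at new highs of wealth with positive probability.
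\end{rem}

\end{document}
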